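# Exponential Size of Dimension-Free Semidefinite Approximations to the Attainable Cramér-Rao Type Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower bounds on the error of locally unbiased single-copy estimation of $n$ parameters. The bounds considered are given by a semidefinite constraint on $\mathbf C^N\otimes\mathcal H$ whose coefficients act on $\mathbf C^N$ alone. The Nagaoka-Hayashi bound and its sum-of-squares refinements are examples. Let $4n^2\le N\le 2^n$ and $\varepsilon>0$. We prove that the best factor within which such a bound can approximate the attainable bound, uniformly over all finite-dimensional models, lies between $c_\varepsilon(n/\log N)^{1-\varepsilon}$ and $32n/\log N$. A constant factor requires $N=2^{\Omega(n)}$. No complexity assumption is used. The models that prove the lower estimate are faithful and have very large dimension.

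## 1 Introduction

When the symmetric logarithmic derivatives (SLDs) of a quantum model do not commute, the covariance matrices of its locally unbiased measurements need not have a least element. One therefore fixes a weight $g$ and asks for the infimum $C(g)$ of the weighted error, which is the attainable Cramér-Rao type bound. Hayashi expressed $C(g)$ by a linear program with one operator inequality for each point of $\mathbf R^n$. He also found the best random measurement of SLDs, whose error is at most $n$ times the SLD bound, and determined when it is optimal. See Ref. 1.

Closed formulas exist for special families, such as spin 1/2 and spin factor models. See Refs. 1, 2. In general one replaces the infinitely many inequalities by a finite semidefinite program. The standard choice is the Nagaoka-Hayashi bound, which dominates the SLD and Holevo bounds. See Ref. 3. Hayashi and Ouyang found numerically that it can be smaller than $C(g)$, and gave an algorithm for $C(g)$ whose cost is exponential in $n$. See Ref. 4. Yamagata and Ikeura constructed a convergent sum-of-squares hierarchy and certified a gap of more than 14%. See Ref. 5, and Ref. 6 for an exact example of a gap. Conlon et al. proved that attainability of the SLD bound is NP-hard to decide, even with an inverse polynomial tolerance. See Ref. 7.

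These results leave room for a small semidefinite program that always gives $C(g)$ within a constant factor. We rule this out for dimension-free programs, that is, programs whose size $N$ does not grow with $\dim\mathcal H$. More precisely, we determine the relation between size and accuracy up to an arbitrarily small loss in the exponent. For example, let $N$ be polynomial in $n$. Then there is one model in which *every* such bound of size $N$ is at most $O(n^\varepsilon)$ times the SLD bound, whereas $C(g)$ is $\Omega(n/\log^2n)$ times the SLD bound.

The closest results concern other convex sets. Fawzi proved that the separable states have no exact semidefinite description beyond the smallest dimensions. See Ref. 8. Lee, Raghavendra and Steurer converted sum-of-squares lower bounds into lower bounds for general semidefinite relaxations, and Harrow, Natarajan and Wu applied this to separable states. See Refs. 9, 10. Their programs need not have our tensor form, and their size bounds for approximation are quasi-polynomial. We also start from a sum-of-squares lower bound, due to Tulsiani. Our conversion is different: it uses a factorization in the regular representation of a Coxeter group, and it gives an exponential bound.

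In §2 we recall the linear program. In §3 we define semidefinite bounds and construct bounds of any prescribed size. In §4 we construct an operator-valued density that is positive up to an exponentially small error. This is the main step. In §5 we transfer it to a finite-dimensional space, and in §6 we prove the main theorem. In §7 we apply the construction to joint measurability.

Logarithms are taken to base 2. For a Hermitian operator $X$, we write $X_-=(|X|-X)/2$.

## 2 Locally unbiased measurements and Lagrange multipliers

Let $\rho_\theta$ be a smooth $n$-parameter model on a finite-dimensional space $\mathcal H$. We work at $\theta=0$ and put $\rho=\rho_0$ and $D_j=\partial\rho_\theta/\partial\theta^j$. The SLD Fisher information matrix $J$ and the weight $g$ are assumed positive definite.

**Definition 1.** A *signed measurement* is a finitely supported family of Hermitian operators $M(x)$, $x\in\mathbf R^n$, with sum $I$. It is a *measurement* if every $M(x)\ge0$. It is *locally unbiased* if
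$$\sum_xx_i\operatorname{tr}\rho M(x)=0,\qquad\sum_xx_i\operatorname{tr}D_jM(x)=\delta_{ij}.$$
Its *deviation* is $\mathcal D_g(M)=\sum_xg(x,x)\operatorname{tr}\rho M(x)$.

The attainable bound $C(g)$ is the infimum of $\mathcal D_g$ over locally unbiased measurements. Allowing infinitely many outcomes does not change it. With $C_S$ the SLD bound and $C_R$ the deviation of the best random measurement, we have
$$C_S(g):=\operatorname{tr}gJ^{-1}\ \le\ C(g)\ \le\ C_R(g):=\Bigl(\operatorname{tr}\sqrt{J^{-1/2}gJ^{-1/2}}\Bigr)^2\ \le\ nC_S(g).$$

For a real $n\times n$ matrix $a$ and a Hermitian operator $S$, put
$$R(a,S;x)=g(x,x)\rho-\sum_j(ax)_jD_j-S,\qquad\operatorname{Spur}(a,S)=\operatorname{tr}a+\operatorname{tr}S.$$
Every locally unbiased signed measurement satisfies
$$\sum_x\operatorname{tr}R(a,S;x)M(x)=\mathcal D_g(M)-\operatorname{Spur}(a,S).\tag{1}$$
We call $(a,S)$ a *Lagrange multiplier* if $R(a,S;x)\ge0$ for all $x$. Hayashi's duality theorem states that
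$$C(g)=\sup\{\operatorname{Spur}(a,S)\mid(a,S)\text{ is a Lagrange multiplier}\}.\tag{2}$$
See Theorem 6 of Ref. 1, and Ref. 5 for the formulation with finitely many outcomes.

## 3 Semidefinite bounds

**Definition 2.** Let $Q$ be an arbitrary map from $\mathbf R^n$ to the positive semidefinite $N\times N$ matrices. A signed measurement is *$Q$-positive* if
$$\sum_xQ(x)\otimes M(x)\ge0.$$
The infimum $C_Q(g)$ of $\mathcal D_g$ over locally unbiased $Q$-positive signed measurements is called a *semidefinite bound of size $N$*.

Every measurement is $Q$-positive, so $C_Q(g)\le C(g)$. The next lemma shows that this definition covers both relaxations of the primal problem and certificates for the dual problem.

**Lemma 1.** *(i) Let $L(x,y,z)=A_0+\sum_ix_iA_i+yB+\sum_lz_lE_l$ have Hermitian $N\times N$ coefficients and any finite number of real variables $z_l$. Suppose that for each $x$ there is $z(x)$ with $Q(x):=L(x,g(x,x),z(x))\ge0$. Consider the infimum of $\operatorname{tr}\rho Y$ over Hermitian operators satisfying*
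$$A_0\otimes I+\sum_iA_i\otimes X_i+B\otimes Y+\sum_lE_l\otimes Z_l\ge0,\qquad\operatorname{tr}\rho X_i=0,\quad\operatorname{tr}D_jX_i=\delta_{ij}.\tag{3}$$
*It is at most $C_Q(g)$. Conversely, every semidefinite bound of size $N$ is the value of such a program.*

*(ii) Let $f_1,\dots,f_N$ be arbitrary complex functions on $\mathbf R^n$, and put $Q=(f_\mu\bar f_\nu)_{\mu,\nu}$. Suppose that $R(a,S;x)=F(x)^*F(x)$, where $F(x)=\sum_\mu f_\mu(x)F_\mu$ with rectangular matrices $F_\mu$. Then $\operatorname{Spur}(a,S)\le C_Q(g)$.*

**Proof.** (i) For a locally unbiased $Q$-positive $M$, the moments
$$X_i=\sum_xx_iM(x),\qquad Y=\sum_xg(x,x)M(x),\qquad Z_l=\sum_xz_l(x)M(x)$$
satisfy (3), and $\operatorname{tr}\rho Y=\mathcal D_g(M)$.

Conversely, let $Q$ be given. Extend $1,x_1,\dots,x_n,g(x,x)$ by real functions $z_l(x)$ to a finite linearly independent family whose complex span contains the entries of $Q$. Expanding $Q$ in this family defines $L$. By linear independence, every Hermitian tuple $(X,Y,Z)$ is the tuple of moments of a signed measurement. Hence the two infima agree.

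(ii) The left side of (1) equals
$$\operatorname{tr}\sum_{\mu,\nu}F_\mu\Bigl(\sum_xQ_{\mu\nu}(x)M(x)\Bigr)F_\nu^*,$$
which is nonnegative when $M$ is $Q$-positive. $\Box$

Several matrix inequalities are combined by a direct sum. The Nagaoka-Hayashi bound is $C_Q$ for the functions $1,x_1,\dots,x_n$, and so it has size $n+1$. At level $m$, the hierarchy of Ref. 5 asks that the dual matrix polynomial, multiplied by $(1+|x|^2)^m$, be a sum of squares. This is covered by (ii) with $N=\binom{n+m+1}{m+1}$.

We first show what a given size can achieve. The construction is a discretization, as in Ref. 4.

**Theorem 1.** *Let $1\le h\le n$ be integers and let $m=\lceil n/h\rceil$. For each weight $g$ there is a map $Q$ of size at most $2m3^h$ such that $C(g)\le4m\,C_Q(g)$ in every finite-dimensional $n$-parameter model.*

**Proof.** Give $\mathbf R^n$ the inner product $g$, and split it into $m$ orthogonal subspaces of dimension at most $h$. In each subspace choose a maximal set of unit vectors with mutual distances greater than 1. By comparison of volumes it has at most $3^h$ elements. Let $e_1,e_2,\dots$ be all the chosen vectors, and put $\kappa=2\sqrt m$.

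A unit vector $v$ has a component of length at least $m^{-1/2}$ in one of the subspaces. By maximality, $g(v,e_j)\ge1/\kappa$ for some $j$. Thus the convex hull of the $e_j$ contains the ball of radius $1/\kappa$. For each $x$ we may therefore choose probabilities $\pi_j(x)$ with $x=\kappa|x|\sum_j\pi_j(x)e_j$. For a Lagrange multiplier $(a,S)$, this gives
$$R(\kappa^{-2}a,\kappa^{-2}S;x)=\kappa^{-2}\sum_j\pi_j(x)\,R(a,S;\kappa|x|e_j).$$

A quadratic matrix polynomial in one variable $t$ that is nonnegative on $\mathbf R$ has the form $(F_0+tF_1)^*(F_0+tF_1)$. See Ref. 11. Apply this to each $R(a,S;te_j)$ and stack the factors. Lemma 1(ii) then applies with the functions $\sqrt{\pi_j(x)}$ and $|x|\sqrt{\pi_j(x)}$, which do not depend on the model. We obtain $C_Q(g)\ge\kappa^{-2}\operatorname{Spur}(a,S)$, and (2) completes the proof. $\Box$

## 4 An almost positive density

**Definition 3.** Let $k$ be an integer with $1\le k\le\alpha$, and let $p>0$. A graph $G$ on $\{1,\dots,n\}$ has *type $(k,\alpha,p)$* if its independent sets have at most $\alpha$ elements, and there are real numbers $c_A$, for vertex sets $A$ with $|A|\le2k$, such that:

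- $c_\emptyset=1$, and $c_i:=c_{\{i\}}\ge p$ for all $i$;
- $c_A=0$ unless $A$ is independent;
- the matrix $(c_{A\cup B})_{|A|,|B|\le k}$ is positive semidefinite.

The $c_A$ imitate the probabilities that a random independent set contains $A$. The following lemma says that they can do so even when $pn$ is much larger than $\alpha$. It follows from Tulsiani's work, and we derive this form of it in Appendix A.

**Lemma 2.** *For each $\varepsilon>0$ there is $K_0\ge1$ such that, for all integers $1\le k\le n$, some graph on $n$ vertices has type*
$$\bigl(k,\ K_0k\log(2n/k),\ K_0^{-1}(k/n)^\varepsilon\bigr).$$

Fix a graph of type $(k,\alpha,p)$. Let $W$ be the right-angled Coxeter group with generators $s_1,\dots,s_n$ and relations
$$s_i^2=1,\qquad s_is_j=s_js_i\quad\text{if $i$ and $j$ are not adjacent.}$$
Write $|w|$ for word length, and put $\operatorname{Des}(w)=\{i:|s_iw|<|w|\}$. We use the following standard facts. See Ref. 12.

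- Exactly one of $\operatorname{Des}(w)$ and $\operatorname{Des}(s_iw)$ contains $i$.
- If $i\ne j$ are not adjacent, then $j\in\operatorname{Des}(w)$ if and only if $j\in\operatorname{Des}(s_iw)$.
- The generators indexed by $\operatorname{Des}(w)$ commute. Thus $\operatorname{Des}(w)$ is independent.
- $W$ is residually finite.

Let $U_w$ be left translation by $w$ on $\ell^2(W)$, and put $U_i=U_{s_i}$. Let $P_i$ be the diagonal projection onto the elements $w$ with $i\in\operatorname{Des}(w)$. Then
$$U_iP_iU_i=I-P_i,\qquad\sum_iP_i\le\alpha I.\tag{4}$$
For distinct non-adjacent $i$ and $j$, the operators $U_i,P_i$ commute with $U_j,P_j$.

Put $T_i=P_iU_i$. By (4),
$$T_i+T_i^*=U_i,\qquad T_iT_i^*=P_i,\qquad T_iP_i=0.\tag{5}$$
For a unit vector $e\in\mathbf R^n$, the Cauchy-Schwarz inequality gives $\|\sum_ie_iT_i\|^2\le\|\sum_iT_iT_i^*\|\le\alpha$. Hence
$$\Bigl(\sum_ie_iU_i\Bigr)^2\le4\alpha I.\tag{6}$$
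Decompositions and estimates of this kind are known for graph products. See Refs. 13, 14.

Let $\mathcal I$ be the family of independent sets with at most $k$ elements. For $A\in\mathcal I$ and $u\in\{\pm1\}^n$, write $u^A=\prod_{i\in A}u_i$ and $U_A=\prod_{i\in A}U_i$, and similarly for other indexed operators. Let $\mathbf E$ denote the uniform average over $u$. Define
$$\lambda=\sqrt{\frac k{432\,\alpha}},\qquad\Phi(u)=\sum_{A\in\mathcal I}c_A\lambda^{|A|}u^AU_A.$$
Then $\mathbf E\,\Phi=I$ and $\mathbf E\,u_i\Phi=\lambda c_iU_i$. Formally, $\Phi$ is the density of a weak measurement of the $U_i$ in a random independent set, truncated at degree $k$. Such truncations are familiar from sum-of-squares lower bounds. See Ref. 15.

**Lemma 3.** *For positive semidefinite matrices $Q_u$ of any common size,*
$$\mathbf E\,Q_u\otimes\Phi(u)\ \ge\ -2^{-k}\max_u\|Q_u\|\cdot I.$$

**Proof.** *Step 1: a factorization up to order $k$.* For complex $|\zeta|<1$, put $b(\zeta)=1-\sqrt{1-\zeta^2}$. Its Taylor coefficients are nonnegative, so $|b(\zeta)|\le b(|\zeta|)\le|\zeta|^2$. Put
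$$H_i=\zeta u_iT_i-b(\zeta)P_i.$$
For real $\zeta$, the relations (5) and $\zeta^2-2b+b^2=0$ give
$$H_i+H_i^*+H_iH_i^*=\zeta u_iU_i.$$
Multiplying over $i\in A$, where $A$ is independent, we obtain
$$\sum_{B\cup B'=A}H_BH_{B'}^*=\zeta^{|A|}u^AU_A.\tag{7}$$

Choose real vectors $\xi_B$, $|B|\le k$, with $\langle\xi_B|\xi_{B'}\rangle=c_{B\cup B'}$. Since $\|\xi_B\|^2=\langle\xi_B|\xi_\emptyset\rangle$, we have $\|\xi_B\|\le1$. Define the analytic function
$$\Psi(\zeta,u)=\sum_{B\in\mathcal I}H_B\otimes\langle\xi_B|=\sum_{j\ge0}\zeta^j\Psi_j(u).$$
For real $\zeta$,
$$\Psi\Psi^*=\sum_{B,B'\in\mathcal I}c_{B\cup B'}H_BH_{B'}^*.$$
A term vanishes if $B\cup B'$ is not independent. It is $O(\zeta^{k+1})$ if $|B\cup B'|>k$. The remaining terms are summed by (7). Comparing Taylor coefficients up to order $k$, we find
$$\Phi(u)=\sum_{j+l\le k}\lambda^{j+l}\,\Psi_j(u)\Psi_l(u)^*.\tag{8}$$

*Step 2: the size of the coefficients.* For an operator-valued function $F$ of $u$, define the norm $\|F\|_r=\|\mathbf E\,FF^*\|^{1/2}$. The coefficient of $u^A$ in $\Psi(\zeta,u)$ is
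$$F_A=\zeta^{|A|}\sum_{B\in\mathcal I,\ B\supset A}(-b)^{|B\setminus A|}P_BU_A\otimes\langle\xi_B|,$$
and $\mathbf E\,\Psi\Psi^*=\sum_{A\in\mathcal I}F_AF_A^*$.

The unitary $U_A$ cancels in $F_AF_A^*$, so this operator is diagonal. Its entry at $w$ vanishes unless $A\subset\operatorname{Des}(w)$. In that case only sets $B\subset\operatorname{Des}(w)$ contribute, and the triangle inequality bounds the entry by
$$|\zeta|^{2|A|}(1+|b|)^{2|\operatorname{Des}(w)\setminus A|}.$$
Summing over $A$ gives
$$\|\Psi(\zeta,\cdot)\|_r^2\le\bigl(|\zeta|^2+(1+|\zeta|^2)^2\bigr)^\alpha\le e^{3\alpha|\zeta|^2}.$$
On the circle $|\zeta|=12\lambda=\sqrt{k/(3\alpha)}<1$, the right side equals $e^k$. Cauchy's estimate therefore gives
$$\lambda^j\|\Psi_j\|_r\le12^{-j}e^{k/2}.\tag{9}$$

*Step 3: completing the square.* Put $\Omega=\sum_{j\le k}\lambda^j\Psi_j$. By (8),
$$\Phi=\Omega\Omega^*-\sum_{j,l\le k,\ j+l>k}\lambda^{j+l}\Psi_j\Psi_l^*.$$
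The operator $\mathbf E\,Q_u\otimes\Omega\Omega^*$ is nonnegative. For each remaining term, write the average as the product of a row, a block diagonal matrix and a column. This shows that
$$\|\mathbf E\,Q_u\otimes\Psi_j\Psi_l^*\|\le\max_u\|Q_u\|\cdot\|\Psi_j\|_r\|\Psi_l\|_r.$$
There are at most $k^2\le2^{k+1}$ such terms. By (9), their total contribution has norm at most
$$2^{k+1}e^k12^{-k-1}\max_u\|Q_u\|\le2^{-k}\max_u\|Q_u\|.\qquad\Box$$

## 5 Finite-dimensional models

If $\alpha<n/2$, the relations (4) have no finite-dimensional solution, as one sees by taking traces. However, the projections $P_i$ occur in neither (6) nor the statement of Lemma 3. These two inequalities pass to finite quotients of $W$, up to an error of small trace.

For a finite quotient $\Gamma$ of $W$, let $V_w$ be left translation by the image of $w$ on $\mathcal H=\ell^2(\Gamma)$. Let $\tau$ be the normalized trace on $\mathcal H$. The next lemma is proved in Appendix B.

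**Lemma 4.** *Given $N,\ell,\Lambda$ and $\eta>0$, there is a finite quotient $\Gamma$ with the following properties.*

*(i) $\tau(V_w)=0$ whenever $1\le|w|\le2$.*

*(ii) Suppose that $\sum_{|w|\le\ell}A_w\otimes U_w\ge0$, where the matrices $A_w$ have a common size at most $N$ and $\sum_w\|A_w\|\le\Lambda$. Then there is $Y\ge0$ with $\tau(Y)\le\eta$ and $\sum_wA_w\otimes V_w+I\otimes Y\ge0$.*

**Proposition 1.** *Let $G$ have type $(k,\alpha,p)$, and let $\eta>0$. There are Hermitian unitaries $V_1,\dots,V_n$ on a finite-dimensional space, with $\tau(V_i)=0$ and $\tau(V_iV_j)=\delta_{ij}$, that have the following properties. Here $V(x)=\sum_ix_iV_i$.*

*(i) There is an operator $\Sigma$ with $\tau(\Sigma)\le5\alpha$ and $V(e)^2\le\Sigma$ for all unit vectors $e\in\mathbf R^n$.*

*(ii) For every family $Q_u\ge0$, $u\in\{\pm1\}^n$, of size at most $2^k$, there are Hermitian operators $M_u$ with*
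$$\sum_uM_u=I,\qquad\sum_uQ_u\otimes M_u\ge0.$$
*They can be chosen so that $X_i=\sum_uu_iM_u$ satisfies*
$$\|X_i\|\le1,\qquad\bigl|\tau(V_jX_i)-\tfrac12\lambda c_i\delta_{ij}\bigr|\le\eta.$$

**Proof.** Fix a finite $1/(4n)$-net $\mathcal E$ of the unit sphere. Apply Lemma 4 with
$$N=2^k,\qquad\ell=k+1,\qquad\Lambda=2^{n+k}+4\alpha+n,$$
and with tolerance $\min\{\eta,1/(2|\mathcal E|)\}$. Put $V_i=V_{s_i}$. The trace relations follow from Lemma 4(i).

(i) For $e\in\mathcal E$, the inequality (6) gives $Y_e\ge0$ with $V(e)^2\le4\alpha I+Y_e$. For unit vectors we have $\|V(e)^2-V(e')^2\|\le2n|e-e'|$. Thus we may take
$$\Sigma=(4\alpha+\tfrac12)I+\sum_{e\in\mathcal E}Y_e,\qquad\tau(\Sigma)\le4\alpha+1\le5\alpha.$$

(ii) Restrict the $Q_u$ to the sum of their ranges. If all of them vanish, replace them by the scalar 1. Following Kiefer and Wolfowitz (Ref. 16), choose a probability distribution $\mu$ that maximizes the determinant of $\bar Q=\sum_u\mu_uQ_u$. Differentiating towards the point mass at $u$ gives $\operatorname{tr}\bar Q^{-1}Q_u\le2^k$. Hence $Q'_u=\bar Q^{-1/2}Q_u\bar Q^{-1/2}$ has norm at most $2^k$. By Lemma 3,
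$$I\otimes I+\mathbf E\,Q'_u\otimes\Phi(u)\ge0.$$

Let $\hat\Phi$ be $\Phi$ with each $U_i$ replaced by $V_i$. Apply Lemma 4(ii) and conjugate by $\bar Q^{1/2}$. We obtain $Y\ge0$ with $\tau(Y)\le\eta$ and
$$\sum_uQ_u\otimes\bigl(2^{-n}\hat\Phi(u)+\mu_u(I+Y)\bigr)\ge0.$$
Put $Z=(2I+Y)^{-1/2}$ and
$$M_u=Z\bigl(2^{-n}\hat\Phi(u)+\mu_u(I+Y)\bigr)Z.$$
These operators have sum $I$ and the required positivity.

With $m_i=\sum_u\mu_uu_i\in[-1,1]$, we have
$$X_i=Z\bigl(\lambda c_iV_i+m_i(I+Y)\bigr)Z.$$
Since $\lambda c_i\le1$, it follows that $\pm X_i\le Z(2I+Y)Z=I$. Functional calculus gives
$$0\le2^{-1/2}I-Z\le\frac Y{4\sqrt2},\qquad0\le Z(I+Y)Z-\frac I2\le\frac Y4.$$
Therefore $\tau\bigl(|X_i-\frac12(\lambda c_iV_i+m_iI)|\bigr)\le\eta/2$. Pairing with the unitary $V_j$ proves the last claim. $\Box$

Hayashi's randomness condition requires $X\rho X$ to be the same operator for all SLDs $X$ of norm one. Property (i) is a weak form of it, in which these operators have a common majorant of small trace.

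## 6 Size and accuracy of semidefinite bounds

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. For all integers $1\le k\le n$ there is a finite-dimensional $n$-parameter model, with $\rho$ maximally mixed and $J=I$, in which*
$$C(I)\ \ge\ \frac{n/k}{K\log(2n/k)}\,C_S(I),\tag{10}$$
*while every semidefinite bound of size at most $2^k$ satisfies*
$$C_Q(I)\ \le\ K\,(n/k)^\varepsilon\,C_S(I).\tag{11}$$
*The map $Q$ may be chosen after the model.*

**Proof.** Take a graph from Lemma 2 with $\varepsilon/3$ in place of $\varepsilon$. Apply Proposition 1 with $\eta=1/n$. With $d=\dim\mathcal H$, define
$$\rho_\theta=\frac{I+V(\theta)}d$$
for small $\theta$. The SLDs at $0$ are the $V_i$. Thus $J=I$ and $C_S(I)=n$.

To prove (10), we adapt the multiplier used for random models in Ref. 1. Put $\kappa=n/(5\alpha)$, $a=2\kappa I$ and $S=-\kappa^2\Sigma/d$. For a unit vector $e$ and real $t$,
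$$d\,R(a,S;te)=t^2I-2\kappa tV(e)+\kappa^2\Sigma\ \ge\ \bigl(tI-\kappa V(e)\bigr)^2\ge0.$$
By (1), $C(I)\ge2\kappa n-5\alpha\kappa^2=n^2/(5\alpha)$. This gives (10).

To prove (11), let $Q$ have size at most $2^k$. Define the points
$$x(u)=\Bigl(\frac{4u_i}{\lambda c_i}\Bigr)_{i=1}^n,$$
and apply Proposition 1(ii) to $Q_u=Q(x(u))$. Let $M'$ be the signed measurement with value $M_u$ at $x(u)$. It is $Q$-positive. Since $|x(u)|$ does not depend on $u$,
$$\mathcal D_I(M')\le\frac{16n}{(\lambda p)^2}.$$

The first moments of $M'$ are $X'_i=4X_i/(\lambda c_i)$. Put $\beta_i=\tau(X'_i)$ and $v_{ij}=2\delta_{ij}-\tau(V_jX'_i)$. By Proposition 1,
$$|\beta_i|\le\frac4{\lambda p},\qquad|v_{ij}|\le\frac4{n\lambda p}.$$
We correct these errors by a random measurement. Let $M''$ assign the effect $(I+\sigma V_j)/(2n)$ to the outcome $(-\beta_i+n\sigma v_{ij})_{i=1}^n$, for $1\le j\le n$ and $\sigma=\pm1$. Its first moments are $-\beta_iI+\sum_jv_{ij}V_j$, and
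$$\mathcal D_I(M'')=\sum_i\beta_i^2+n\sum_{i,j}v_{ij}^2\le\frac{32n}{(\lambda p)^2}.$$

Thus $(M'+M'')/2$ is locally unbiased and $Q$-positive. Consequently
$$C_Q(I)\le\frac{24n}{(\lambda p)^2}=24\cdot432\,K_0^3\,\log(2n/k)\,(n/k)^{2\varepsilon/3}\,n.$$
This gives (11). $\Box$

Let $\gamma(n,N)$ be the infimum of the numbers $\gamma\ge1$ for which some $Q$ of size at most $N$ satisfies $C(I)\le\gamma\,C_Q(I)$ in all finite-dimensional $n$-parameter models. By a linear change of parameters, any other weight gives the same value.

**Corollary 1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for $4n^2\le N\le2^n$,*
$$c_\varepsilon\Bigl(\frac n{\log N}\Bigr)^{1-\varepsilon}\le\gamma(n,N)\le\frac{32\,n}{\log N}.$$
*For each fixed $\gamma\ge4$, the least size that guarantees the factor $\gamma$ in all finite-dimensional models is $2^{\Theta(n)}$.*

**Proof.** Theorem 2, with $\varepsilon/2$ and $k=\lceil\log N\rceil$, gives the lower estimate for all $2\le N\le2^n$. In particular, a fixed factor forces $\log N=\Omega(n)$.

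For the upper estimate, take $h=\lfloor\frac12\log_3N\rfloor\ge(\log N)/7$ in Theorem 1. The size is at most $2n\sqrt N\le N$, and the factor is at most $4+28n/\log N\le32n/\log N$. The choice $h=n$ gives the factor 4 with size $2\cdot3^n$. $\Box$

When $k=\Theta(\log n)$, the model of Theorem 2 has $C(I)=\Omega(C_R(I)/\log^2n)$. Hayashi's random measurement is then nearly optimal, but no semidefinite bound of size at most $2^k$ certifies more than $O(n^{-1+\varepsilon})$ times its deviation. In particular this holds for the Nagaoka-Hayashi bound. Also, $\log\binom{n+m+1}{m+1}=o(n)$ when $m=o(n)$. So the hierarchy of Ref. 5 needs level $\Omega(n)$ to reach a constant factor on all models.

## 7 Joint measurability

For Hermitian contractions $X_i$, the two-outcome measurements $(I\pm X_i)/2$ are jointly measurable if $X_i=\sum_uu_iM_u$ for some $M_u\ge0$ with sum $I$. This condition consists of $2^n$ operator inequalities. Given matrices $Q_u\ge0$, we say that $(X_i)$ *passes the $Q$-test* if such a representation exists with Hermitian $M_u$ of sum $I$ satisfying only $\sum_uQ_u\otimes M_u\ge0$.

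**Corollary 2.** *For every $\varepsilon>0$ there is $K$ with the following property. Let $1\le k\le n$. Every $Q$-test of size at most $2^k$ is passed by some finite-dimensional Hermitian contractions $X_1,\dots,X_n$ such that the measurements $(I\pm vX_i)/2$ are not jointly measurable for any $v$ with $K(k/n)^{1/2-\varepsilon}<v\le1$.*

**Proof.** Use Lemma 2 with $\varepsilon/2$, and take the $X_i$ from Proposition 1 with $\eta=\lambda p/4$. Operator monotonicity of the square root gives $V(u)\le\sqrt n\,\Sigma^{1/2}$. If $(E_u)$ is a joint measurement for the $vX_i$, then
$$\frac{v\,n\lambda p}4\le v\sum_i\tau(V_iX_i)=\sum_u\tau(V(u)E_u)\le\sqrt n\,\tau(\Sigma^{1/2})\le\sqrt{5n\alpha}.$$
Substituting the values of $\alpha$, $\lambda$ and $p$ gives $v\le K(k/n)^{1/2-\varepsilon}$. $\Box$

For comparison, every family becomes jointly measurable at $v=n^{-1/2}$. See Ref. 17.

## 8 Conclusions

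The best dimension-free semidefinite bound of size $N$ approximates the attainable bound within a factor $(n/\log N)^{1-o(1)}$, as $n/\log N\to\infty$ with $N\ge4n^2$. Within this class of bounds, a simple discretization of Hayashi's linear program is therefore almost optimal, and its exponential dependence on $n$ cannot be avoided.

Theorem 2 concerns constraints of the form (3) and the certificates of Lemma 1(ii). It does not cover programs that use further copies of $\mathcal H$, or whose size $N$ grows with $\dim\mathcal H$. Our spaces come from residual finiteness, and we have not tried to make their dimension small. We do not know whether the loss $\varepsilon$ in Corollary 1 can be removed.

## Appendix A. Proof of Lemma 2

We use Tulsiani's theorem on random constraint systems whose predicate is the Hadamard code. It extends work of Grigoriev and Schoenebeck. See Refs. 18, 19. It also follows from Ref. 20.

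**Theorem 3 (Tulsiani).** *Let $r\ge4$ be a power of 2. Put $q=r-1$ and $\beta=2r2^{-q}$. There is $c>0$ such that, for every sufficiently large $\nu$, there is a nonempty finite list of constraints on $\nu$ Boolean variables with the following properties.*

*(i) Each constraint involves $q$ variables and has $r$ satisfying assignments of them.*

*(ii) No point of $\{0,1\}^\nu$ satisfies more than a fraction $\beta$ of the constraints.*

*(iii) There is a linear functional $\tilde E$ on the real functions of degree at most $c\nu$ on $\{0,1\}^\nu$, such that $\tilde E1=1$, $\tilde Ef^2\ge0$ for $\deg f\le c\nu/2$, and $\tilde E$ takes the value 1 on the indicator of each constraint.*

We apply a randomized graph product, as in Ref. 18. Choose $r$ so large that $\beta\le1/2$ and $r\le\beta^{-\varepsilon}$. Choose an admissible $\nu$ with $c\nu\ge2qk$ and $\nu\le K_1k$, where $K_1$ depends only on $\varepsilon$. Let $t\ge1$ be the least integer with $n\beta^t\le k$. Then
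$$t\le\log(2n/k),\qquad r^t\le r\,(n/k)^\varepsilon.$$

The indicator of a constraint $e$ is the sum of $r$ indicators of subcubes. By (iii), one of them, say $\phi_e$, has $\tilde E\phi_e\ge1/r$. Choose constraints $e(i,l)$ independently and uniformly, for $i\le n$ and $l\le t$. On $(\{0,1\}^\nu)^t$ define
$$z_i(\omega)=\prod_{l=1}^t\phi_{e(i,l)}(\omega_l).$$
Join $i$ and $j$ when $z_iz_j$ vanishes identically.

Each $z_i$ is the indicator of a subcube, and pairwise intersecting subcubes have a common point. Hence the independence number of this graph is $\max_\omega\sum_iz_i(\omega)$. For fixed $\omega$, the $z_i(\omega)$ are independent Bernoulli variables of mean at most $\beta^t$. The mean of $2^{\sum_iz_i(\omega)}$ is therefore at most $e^k$. By Markov's inequality and a union bound, the probability that the independence number reaches $t\nu+2k$ is at most
$$2^{t\nu}e^k2^{-t\nu-2k}<1.$$
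Fix a choice for which it does not. The independent sets then have at most $(K_1+2)k\log(2n/k)$ elements.

For $|A|\le2k$ put
$$c_A=\prod_{l=1}^t\tilde E\prod_{i\in A}\phi_{e(i,l)}.$$
Then $c_\emptyset=1$ and $c_i\ge r^{-t}$. If $A$ contains an edge, one of the inner products of functions vanishes identically, so $c_A=0$. Since $\phi_e^2=\phi_e$, the matrix $(c_{A\cup B})_{|A|,|B|\le k}$ is the entrywise product of $t$ matrices that are positive semidefinite by (iii). It is therefore positive semidefinite. The lemma follows with $K_0=\max\{r,K_1+2\}$. $\Box$

## Appendix B. Proof of Lemma 4

Put $\eta'=\eta/(2N^2)$. Choose a real polynomial $f$ with $|f(t)-t_-|\le\eta'$ on $[-\Lambda,\Lambda]$. By residual finiteness, choose $\Gamma$ so that the kernel of $W\to\Gamma$ contains no nontrivial element of length at most $\max\{2,\ell\deg f\}$. This gives (i).

For (ii), put $\Theta=\sum_wA_w\otimes U_w$ and $\hat\Theta=\sum_wA_w\otimes V_w$. Both are Hermitian and have norm at most $\Lambda$. Let $\tau_W$ be the vector state on $\ell^2(W)$ at the identity element. By the choice of $\Gamma$, we have $\tau(V_w)=\tau_W(U_w)$ for every $w$ occurring in $f(\Theta)$. Since $\Theta\ge0$,
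$$(\operatorname{tr}\otimes\tau)f(\hat\Theta)=(\operatorname{tr}\otimes\tau_W)f(\Theta)\le N\eta'.$$
Hence $(\operatorname{tr}\otimes\tau)\hat\Theta_-\le2N\eta'$.

Every $B\ge0$ on $\mathbf C^m\otimes\mathcal H$ satisfies $B\le m\,I\otimes\operatorname{tr}_{\mathbf C^m}B$. Indeed, the right side is the sum of the conjugates of $B$ by the $m^2$ Weyl operators on $\mathbf C^m$, and one of these conjugates is $B$. Thus $Y$, defined as $N$ times the partial trace of $\hat\Theta_-$ over the first factor, satisfies $\hat\Theta+I\otimes Y\ge0$ and $\tau(Y)\le2N^2\eta'=\eta$. $\Box$
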